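# How Much Smoothness Does Conditional Correlation Screening Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional correlation screening ranks the predictors of a varying coefficient model by $E\{\rho^2(x_j,y|u)\}$, and estimates this utility by smoothing five conditional moments. We determine how much of that smoothness is needed when the data are conditionally normal. If the conditional means vanish and $x_j$ has unit conditional variance, the utility equals $\mathrm{cov}(x_j^2,\log|y|)$, so the index $u$ need not even be observed. In general, let the means, the two variances and the correlation have Hölder exponents $\alpha$, $a$, $b$ and $c$. Root-$n$ estimation is possible if $\min[\alpha,\max\{c,(a+b)/2\}]$ exceeds $1/4$, and impossible if it is less than $1/4$. For $\alpha\ge1/4$ we find the exact minimax exponent for all $a,b,c$. It has four regimes, one of which requires a lower bound built on arbitrarily many scales. As a consequence, sure screening at signal strength $n^{-\kappa}$ is possible for $\log p=o(n^{1-2\kappa})$, even with discontinuous coefficient functions.

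**Key Words:** Conditional correlation, minimax estimation, sure screening property, varying coefficient models.

## 1. Introduction

In a varying coefficient model, the effects of the predictors change with an index variable $u$, such as age. Liu, Li and Wu (2013) proposed to screen the predictors of such a model by their mean squared conditional correlation with the response. They estimated this utility from kernel estimates of five conditional moments, all assumed twice differentiable in $u$. Yet the utility is a single number, and their procedure performed well in a simulation where one coefficient function has a jump. We therefore ask which of the five functions must be smooth, and how smooth.

Existing screening theory for these models is built on smoothing. Fan and Lv (2008) introduced sure independence screening for linear models. For varying coefficient models and a utility of size $n^{-\kappa}$, the bound of Liu, Li and Wu (2013) allows at most $\log p=o(n^{1/3-\kappa})$. Fan, Ma and Dai (2014) estimated a related utility with $L_n$ splines, assuming smoothness above $1/2$, and their bound allows $\log p=o(n^{1-2\kappa}L_n^{-5})$. Chang, Tang and Wu (2016) combined kernel smoothing with marginal empirical likelihood. These results do not require normality, but they do not say what smoothness is necessary.

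Sharp answers are known for other functionals. Bickel and Ritov (1988), Birgé and Massart (1995) and Kerkyacharian and Picard (1996) established the threshold $1/4$ for integral functionals of one function. Robins et al. (2008, 2009) showed that the rate for the expected conditional covariance depends on the average smoothness of two regression functions. Wang et al. (2008), Shen et al. (2020) and Aronow and Lopatto (2026) determined how a rough mean limits variance estimation, using close pairs of observations and moment-matching priors. We use both devices. Closest in spirit to our work, Kotekal and Kundu (2023) showed that normal errors make heteroskedasticity testable with no smoothness of the variance function. To our knowledge, no minimax theory with separate smoothness exponents is available for the mean squared conditional correlation.

This paper gives such a theory for conditionally normal data. We first show that the correlation function, which is the very function being squared and averaged, needs no smoothness if the variances have some. Conversely, the variances need none if the correlation has some. We then find the minimax exponent below the root-$n$ boundary. In part of the parameter range it is strictly smaller than the exponent suggested by the results above. Finally, we obtain the sure screening range $\log p=o(n^{1-2\kappa})$, with no loss from a bandwidth or a spline dimension, and show that this order is optimal for rough correlation functions.

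Section 2 describes the estimators and states the theorems. Section 3 gives examples, and Section 4 summarizes. All proofs are in the appendices.

## 2. Estimation of the Utility under Minimal Smoothness

Suppose that we observe $n$ independent copies of $(u,\mathbf x,y)$ from
$$y=\beta_0(u)+\mathbf x^T\boldsymbol\beta(u)+\varepsilon,\qquad E(\varepsilon|\mathbf x,u)=0. \tag{2.1}$$
Given $u$, let $x_j$ and $y$ have means $\mu_j(u),\mu_y(u)$, variances $v_j(u),w(u)$ and correlation $\rho_j(u)$. The utility is
$$\theta_j=E\{\rho_j^2(u)\}.$$
We drop $j$ when only one predictor is involved. Throughout, $N$ is a standard normal variable.

The procedure rests on two identities for a centered normal pair:
$$\mathrm{cov}(x^2,\log|y|)=v\rho^2,\qquad \Psi\{E\,\mathrm{sign}(xy)\}=\rho^2,\quad\text{where }\Psi(t)=\sin^2(\pi t/2). \tag{2.2}$$
The first is a second-order Stein identity, of the kind used by Li (1992). The logarithm makes its right side free of $w$ and linear in $\rho^2$, so it can be averaged over arbitrary $w(u)$ and $\rho(u)$. The second is Sheppard's formula, which is unaffected by averaging over arbitrary $v(u)$ and $w(u)$.

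Let $u$ take values in $[0,1]$. Fix a small $\epsilon>0$, divide $[0,1]$ into equal *blocks* $B$ of length $H\asymp n^{-1+\epsilon}$, and divide each block into equal *cells* $J$. These lengths are powers of $1/2$. For an interval $I$, write $\pi_I=P(u\in I)$, and let $P_I$ be the law of $(x,y)$ given $u\in I$. Let $\eta_B$ be the vector of the two means and two variances of $P_B$, and let $m\asymp n^\epsilon$ be an integer. The following statistics are computed after standardizing the observations with a trial value $\eta$ of $\eta_B$.

*Variance statistic.* For two observations $(x,y)$ and $(x',y')$ from a cell $J$, put
$$\Gamma(\eta)=\{x^2g_1(x')-1\}g_2(y)+(y^2-1)\log|x/x'|, \tag{2.3}$$
where
$$g_1(x)=4-6x^2+\tfrac43x^4-\tfrac1{15}x^6,\qquad g_2(y)=\log|y|-E\log|N|-\tfrac12(y^2-1).$$
Its *target* $G_J(\eta)$ is its expectation.

*Sign statistics.* Let $k\in\{0,2,3\}$, and let $S_1,\dots,S_k$ be the values of $\mathrm{sign}(xy)$ for $k$ observations from $J\subset B$. Take $m$ further signs from $B$, and let $U_l$ be the average of all products of $l$ distinct ones, with $U_0=1$. Put
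$$\Gamma_k(\eta)=\sum_{l=0}^m d_lU_l,\qquad\text{where}\quad \sum_{l\ge0}d_lt^l=\frac{\Psi^{(k)}(t)}{k!}\prod_{i=1}^k(S_i-t). \tag{2.4}$$
Its target is $G_{k,J}(\eta)=\Psi^{(k)}(\tau_B^\eta)(\tau_J^\eta-\tau_B^\eta)^k/k!$, where $\tau_I^\eta$ is the mean sign under $P_I$.

To remove the unknown $\eta_B$, we use the generalized jackknife of Schucany, Gray and Owen (1971). Let $K=\lceil1/\epsilon\rceil$ and take $Km$ new observations from $B$. Let $\widehat\eta_r$ be the smoothly truncated sample version of $\eta_B$ based on the first $rm$ of them, as specified before Lemma 4. Replace each statistic by
$$\widetilde\Gamma=\sum_{r=1}^K\omega_r\Gamma(\widehat\eta_r),\qquad\text{where}\quad\sum_{r=1}^K\omega_rr^{-i}=I(i=0)\quad(0\le i<K). \tag{2.5}$$
The estimator of $\theta$ is a weighted average of these local statistics. For the root-$n$ rate, the cells are the blocks themselves. For slower rates, we use much shorter cells that happen to contain two or three observations. Appendix B gives the weights and cell lengths.

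We next state the conditions. Fix $M\ge2$ and $\alpha,a,b,c\in[0,1]$. For $t>0$, let $\mathcal H^t$ consist of the functions with $|g(u)-g(u')|\le M|u-u'|^t$. Let $\mathcal H^0$ consist of all measurable functions.

(C1) The density $f$ of $u$ belongs to $\mathcal H^1$, and $1/M\le f\le M$ on $[0,1]$.

(C2) Given $u$, the pair $(x_j,y)$ is normal, with $|\mu_j|,|\mu_y|\le M$, $1/M\le v_j,w\le M$ and $|\rho_j|\le1-1/M$.

(C3) $\mu_j,\mu_y\in\mathcal H^\alpha$, $v_j\in\mathcal H^a$, $w\in\mathcal H^b$ and $\rho_j\in\mathcal H^c$.

Normality in (C2) holds when $(\mathbf x,\varepsilon)$ is normal given $u$. Conversely, every law of $(u,x,y)$ satisfying (C2) is an instance of (2.1) with one predictor. Define
$$R_n=\inf_{\widehat\theta}\sup E|\widehat\theta-\theta|,$$
where the supremum is over all laws of $(u,x,y)$ satisfying (C1)–(C3). Our first result needs no smoothness or boundedness conditions.

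**Theorem 1.** *(Index-Free Identity) Suppose that, given $u$, the pair $(x,y)$ is centered normal, that $v(u)$ is a positive constant, and that $E|\log w(u)|<\infty$. Then*
$$E\{\rho^2(x,y|u)\}=\frac{\mathrm{cov}(x^2,\log|y|)}{E(x^2)}. \tag{2.6}$$

The moments on the right are unconditional, so $u$ may be unobserved and of any dimension. If $E\log^2w(u)<\infty$, the sample version of (2.6) is root-$n$ consistent by the central limit theorem. We next allow all five functions to vary.

**Theorem 2.** *(Root-$n$ Boundary) Let*
$$s=\min\Big\{\alpha,\ \max\Big(c,\frac{a+b}2\Big)\Big\}.$$
*If $s>1/4$, then $R_n\asymp n^{-1/2}$. If $s<1/4$, then $R_n\ge n^{-4s/(1+4s)-o(1)}$.*

Thus smoothness of the means cannot be traded away. For the other three functions, either $c>1/4$ or $a+b>1/2$ suffices. The next theorem is our main result. Since $\theta$ is symmetric in $x$ and $y$, we may take $a\ge b$.

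**Theorem 3.** *(Minimax Exponent) Let $a\ge b$, and put*
$$\nu_1=\frac{4c}{1+4c},\qquad \nu_2=\frac{2(a+b)}{1+2(a+b)},\qquad \nu_3=\frac{2(a+c)+b}{1+2(a+c)},$$
$$\nu=\min\Big[\frac12,\ \max\{\nu_1,\min(\nu_2,\nu_3)\}\Big].$$
*If $\alpha\ge\nu/2$, and in particular if $\alpha\ge1/4$, then $R_n=n^{-\nu+o(1)}$.*

Here $\nu_1$ is the usual exponent for a quadratic functional of $\rho$, and $\nu_2$ is the usual exponent for a bilinear functional of $v$ and $w$. One might expect the better of the two to be attainable. This fails exactly when
$$c<b(1/2-a-b),$$
and the exponent is then $\nu_3$. In that range, the bias of (2.3) is dominated by a product of fluctuations of $v$, $w$ and $\rho^2$. The theorem shows that no estimator can avoid this loss.

For screening, let $\mathcal M_*=\{j:\beta_j\not\equiv0\}$, and let $\lambda(u)$ be the largest eigenvalue of the conditional correlation matrix of $\mathbf x$. Fix $c_0>0$ and $0<\kappa<1/2$.

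**Theorem 4.** *(Sure Screening Property) Suppose that (C1)–(C3) hold for every $j$, and that*
$$\min_{j\in\mathcal M_*}\theta_j\ge3c_0n^{-\kappa}. \tag{2.7}$$

*(i) If $s>1/4$, there are estimators $\widetilde\theta_j$ and a constant $\xi>0$ such that, for large $n$,*
$$P\Big(\max_{j\le p}|\widetilde\theta_j-\theta_j|>c_0n^{-\kappa}\Big)\le p\exp(-\xi n^{1-2\kappa}).$$
*Outside this event, $\widehat{\mathcal M}=\{j:\widetilde\theta_j\ge2c_0n^{-\kappa}\}$ contains $\mathcal M_*$ and has at most $n^\kappa E\lambda(u)/c_0$ elements.*

*(ii) Let $c<\kappa/2$ and $\log(p/d)/n^{1-2\kappa}\to\infty$. For every rule that keeps at most $d$ predictors, there are models satisfying these conditions, with $|\mathcal M_*|=1$, for which $P(\mathcal M_*\subset\widehat{\mathcal M})\to0$.*

When $\log p=o(n^{1-2\kappa})$, part (i) also gives ranking consistency if the active and inactive utilities are separated by more than $2c_0n^{-\kappa}$.

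## 3. Examples

**Example 1.** Let $\mathbf x$ and $\varepsilon$ be centered normal, with $\mathbf x$, $\varepsilon$ and $u$ independent. Let $\beta_0=0$, and let $\boldsymbol\beta$ be any bounded measurable function. This includes the coefficient $2I(u>0.4)$ used by Liu, Li and Wu (2013). By Theorem 1, all $p$ utilities can be estimated in $O(np)$ operations, with no tuning parameter and no use of $u$.

**Example 2.** The index is needed when both variances vary. Let $u$ be uniform and $t=2\pi u$. Consider centered normal pairs with conditional covariance matrices
$$\Big(1+\frac{\cos t}2\Big)I_2\qquad\text{and}\qquad I_2+\frac12\begin{pmatrix}\cos t&\sin t\\ \sin t&-\cos t\end{pmatrix}.$$
At the vector $(\cos t_0,\sin t_0)$, their quadratic forms are $1+\frac12\cos t$ and $1+\frac12\cos(t-2t_0)$. These have the same distribution, so $(x,y)$ has the same characteristic function in both models. Yet $\theta=0$ in the first model and $\theta>0$ in the second.

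**Example 3.** Normality cannot simply be deleted from (C2). Let $u$ be uniform, with zero conditional means and unit conditional variances. In the first model, $(x,y)$ given $u$ is an equal mixture of the normal laws with correlations $\pm1/2$, so $\theta=0$. In the second, it is normal with $\rho(u)=\pm1/2$, the signs being drawn independently on $n^3$ equal intervals, so $\theta=1/4$. Both models satisfy (2.1). Given the indices, the data have the same law unless two indices share an interval, which has probability at most $1/n$. Hence no estimator is uniformly consistent, although $\alpha=a=b=1$.

**Example 4.** Let $\alpha\ge1/4$ and $a=b=1/8$. All four regimes of Theorem 3 occur as $c$ increases.

| Range of $c$ | $[0,1/32]$ | $[1/32,1/8]$ | $[1/8,1/4]$ | $[1/4,1]$ |
|---|---|---|---|---|
| $\nu$ | $(3+16c)/(10+16c)$ | $1/3$ | $4c/(1+4c)$ | $1/2$ |

Additional smoothness of the correlation first helps, then has no effect, and then helps again.

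## 4. Summary

For conditionally normal data, we located the root-$n$ boundary for the conditional correlation utility, found the minimax exponent below it, and derived the resulting range of dimensions for sure screening. On and below the boundary, our upper and lower bounds agree up to a factor $n^{o(1)}$. We have not determined the exponent for very rough means, $\alpha<\nu/2$. Apart from the sample version of (2.6), the estimators use the smoothness exponents and were designed to establish rates. We have not studied their finite sample behavior.

## Appendices

Below, $C$ is a constant that may change from line to line. It may depend on fixed parameters such as $M$ and $\epsilon$, but not on $n$ or the law. We assume $a\ge b$ and take $n$ large.

### Appendix A: Technical Lemmas

**Lemma 1.** Let $\varphi$ be the density of a centered normal pair $(x,y)$ with variances $v,w$, correlation $\rho$ and covariance $\gamma$.

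(a) The identities (2.2) hold, and $\mathrm{cov}(x^2,y^2)=2vw\rho^2$.

(b) Let $|\psi(x,y)|$ be at most a polynomial times $1+|\log|x||+|\log|y||$. Its mean under $N_2(\delta,\Sigma)$ is infinitely differentiable in $\delta$ and in positive definite $\Sigma$. If $\psi(-x,-y)=\psi(x,y)$, the gradient in $\delta$ vanishes at $\delta=0$.

(c) $(4\partial_v\partial_w-\partial_\gamma^2)\varphi=0$.

*Proof.* With $N=y/\sqrt w$, we have $E(x^2|y)=v+v\rho^2(N^2-1)$. Differentiating $E|N|^{t+2}-E|N|^t=tE|N|^t$ at zero gives $E\{(N^2-1)\log|N|\}=1$. This proves both covariance formulas. Sheppard's formula is $E\,\mathrm{sign}(xy)=(2/\pi)\arcsin\rho$.

Part (b) follows by differentiating the density under the integral. For even $\psi$, the mean is even in $\delta$.

Part (c) follows from $\partial_v\varphi=\frac12\partial_x^2\varphi$, $\partial_w\varphi=\frac12\partial_y^2\varphi$ and $\partial_\gamma\varphi=\partial_x\partial_y\varphi$ (Price, 1958). □

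Differential identities of this kind are known to weaken the identifiability of normal mixtures (Ho and Nguyen, 2015). Part (c) drives our lower bounds. Lemmas 2–5 serve the upper bounds.

**Lemma 2.** If the cells have length $h$ with $H^2\le h\le H$, then
$$\Big|\sum_J\pi_JG_J(\eta_B)-\theta\Big|\le C(H^{2\alpha}+h^{a+b}+H^bh^{a+c}),$$
where $B$ denotes the block containing $J$.

*Proof.* Condition on the indices $u,u'\in J$ of the two observations. Their standardized means are $O(H^\alpha)$. The variances of $P_B$ differ from $E(v|B)$ and $E(w|B)$ by $O(H^{2\alpha})$. The statistic (2.3) is a sum of products of even functions of the two observations. By Lemma 1(b), at a cost of $O(H^{2\alpha})$, we may therefore take the standardized means to be zero and the variances to be
$$V=v(u)/E(v|B)=1+O(H^a),\qquad W=w(u)/E(w|B)=1+O(H^b).$$
Define $V'$ likewise at $u'$.

Put $t=\log(V/V')$, $\Lambda=\frac12(\log W-W+1)$ and $\rho=\rho(u)$. Lemma 1(a) and the normal moments give
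$$Eg_1(x')=\frac{1-(1-V')^4}{V'},\qquad Eg_2(y)=\Lambda,\qquad E\{x^2g_2(y)\}=V\{\Lambda+\rho^2(1-W)\},$$
$$E\{(y^2-1)\log|x/x'|\}=\tfrac12(W-1)t+W\rho^2.$$
Hence the conditional mean of (2.3) is
$$\rho^2+(e^t-1)\{\Lambda+\rho^2(1-W)\}+\tfrac12(W-1)t+O(H^{4a})=\rho^2+tA(u)+O(t^2+H^{4a}),$$
where $A=\frac12\log W-\rho^2(W-1)$. Since $|t|\le Ch^a$ and $H^2\le h$, the remainder is $O(h^{2a})=O(h^{a+b})$.

The indices $u,u'$ are exchangeable, and $t$ is antisymmetric in them. Thus
$$E\{tA(u)\}=\tfrac12E[t\{A(u)-A(u')\}]=O\{h^a(h^b+H^bh^c)\}.$$
Averaging over $J$ completes the proof. □

**Lemma 3.** Let $H^2\le h\le H$. Suppose that $\Gamma_k$ uses cells of length $h_k$, where $h_0=H$, $h_2=h$ and $h_3\le(hH)^{1/2}$. Then
$$\Big|\sum_{k\in\{0,2,3\}}\ \sum_{|J|=h_k}\pi_JG_{k,J}(\eta_B)-\theta\Big|\le C(H^{2\alpha}+h^{2c}).$$

*Proof.* Let $\tau=(2/\pi)\arcsin\rho$ and $\tau_I=E(\tau|u\in I)$. By (C2) and (C3), $|\tau(u)-\tau(u')|\le C|u-u'|^c$. By Lemma 1(b), $\tau_I^{\eta_B}=\tau_I+O(H^{2\alpha})$ for $I\subset B$. Taylor's formula, whose linear term has mean zero, gives
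$$E(\rho^2|B)=\sum_{k\in\{0,2,3\}}\frac{\Psi^{(k)}(\tau_B)}{k!}E\{(\tau-\tau_B)^k|B\}+O(H^{4c}).$$
Replacing $\tau$ by its cell means changes the quadratic term by $O(h^{2c})$ and the cubic term by $O(H^ch_3^{2c})$. Finally, $H^{4c}\le h^{2c}$ and $H^ch_3^{2c}\le H^{2c}h^c\le h^{2c}$. □

We now specify the truncation in (2.5). Fix a smooth map $\Upsilon:\mathbb R^4\to\mathbb R^2\times(0,\infty)^2$ that is constant outside a compact set. Choose it to send the mean of $(x,y,x^2,y^2)$ under $P_B$ to $\eta_B$ whenever (C2) holds. A smooth cutoff provides such a map. Let $\widehat\eta_r$ be $\Upsilon$ applied to the average of $(x,y,x^2,y^2)$ over $rm$ observations.

**Lemma 4.** Let $\Gamma(\eta)$ be (2.3), an average of independent copies of (2.3), or (2.4). Let $G$ be its target. Then
$$E\widetilde\Gamma=G(\eta_B)+O(1/n),\qquad \mathrm{var}(\widetilde\Gamma)\le C.$$
For $\Gamma_0$, and for an average of $\lfloor m/2\rfloor$ copies of (2.3), the variance is $O(1/m)$.

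*Proof.* First fix $\eta$ in the compact range of $\Upsilon$. The statistic (2.3) has bounded second moment. In (2.4) we have $|d_l|\le C^{l+1}/l!$, $|U_l|\le1$ and $EU_l=(\tau_B^\eta)^l$. The standard variance bound for U-statistics gives $\mathrm{var}(U_l)\le l/m$. Therefore $E\Gamma(\eta)=G(\eta)+O(1/n)$, and the stated variance bounds hold for $\Gamma(\eta)$ uniformly in $\eta$.

By Lemma 1(b), the derivatives of $G\circ\Upsilon$ of each order are uniformly bounded. Expand this function to degree $2K-1$ at the true moment vector. The mixed central moments of an average of $l$ observations are polynomials in $1/l$, and the central absolute moment of order $2K$ is $O(l^{-K})$. Hence
$$EG(\widehat\eta_r)=G(\eta_B)+\sum_{i=1}^{K-1}b_i(rm)^{-i}+O(m^{-K}),$$
where the $b_i$ do not depend on $r$. The weights in (2.5) cancel the sum, and $m^{-K}=O(1/n)$. Also, $\mathrm{var}\{G(\widehat\eta_r)\}=O(1/m)$, because $G\circ\Upsilon$ is Lipschitz. Conditioning on $\widehat\eta_r$ now gives the claims. □

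**Lemma 5.** Take a Poisson number of observations with mean $n/6$. Fix $k$, and call a cell *full* if it contains at least $k$ of them. Let $A$ be an interval of length $\ell$ made of equal cells. Conditionally on $A$ containing a full cell, choose one uniformly. Then $J$ is chosen with probability $(\pi_J/\pi_A)\{1+O(\ell)\}$.

*Proof.* The cells are full independently, with probabilities $q_J=q(n\pi_J/6)$, where $q(t)=P\{\mathrm{Poisson}(t)\ge k\}$. By (C1), $\pi_J/\pi_{J'}=1+O(\ell)$. Since $0\le tq'(t)\le kq(t)$, we also have $q_J/q_{J'}=1+O(\ell)$.

Let $N_0$ count the full cells other than $J$ and $J'$, and put $e_i=E(N_0+i)^{-1}$. The unconditional probability of choosing $J$ is
$$p_J=q_J\{(1-q_{J'})e_1+q_{J'}e_2\}\ge q_Je_1/2.$$
Moreover, $p_J-p_{J'}=(q_J-q_{J'})e_1$. Thus $p_{J'}/p_J=1+O(\ell)$, and normalization gives the result. □

The last two lemmas serve the lower bounds. Take $u$ uniform, the means zero, and
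$$(v,w,\gamma)(u)=\sigma_0+e(u),\qquad\sigma_0=(1,1,\gamma_0),\quad\gamma_0\in\{0,1/4\}.$$
Then $\theta=\int\Theta\{\sigma_0+e(u)\}\,du$, where $\Theta(v,w,\gamma)=\gamma^2/(vw)$. Note that
$$(4\partial_v\partial_w-\partial_\gamma^2)\Theta(1,1,\gamma)=4\gamma^2-2. \tag{A.1}$$

For points $u_1,\dots,u_k$, introduce formal variables $X_i,Y_i,Z_i$ and write
$$\langle e\rangle=\sum_i(X_i,Y_i,Z_i)\cdot e(u_i).$$
For a polynomial $Q$ in these variables, $Q(\partial)$ is obtained by substituting $\partial_{v_i},\partial_{w_i},\partial_{\gamma_i}$. The symbol $\equiv$ means that two power series agree through a fixed degree $D$.

**Lemma 6.** Fix $0<\epsilon<1$ and $D=\lceil3/\epsilon\rceil$, and let $n^{-1/2}\le\Delta\to0$. Divide $[0,1]$ into equal *boxes* of length at most $n^{-1-\epsilon}$. Suppose that two random functions $e^+$ and $e^-$ satisfy the following conditions.

(i) Each has independent restrictions to the boxes, is bounded by $n^{-\epsilon}$, and yields laws satisfying (C1)–(C3).

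(ii) For any $k$ points in one box,
$$E\exp\langle e^+\rangle\equiv\exp(\Delta Q)\,E\exp\langle e^-\rangle.$$
Here $Q$ depends on the points, is homogeneous of degree two or three, and has uniformly bounded coefficients for each $k$.

(iii) If $Q_u$ is the polynomial for the single point $u$, then $|\int Q_u(\partial)\Theta(\sigma_0)\,du|\ge1/C$.

(iv) Call a box *silent* if the polynomial for its sample points lies in the ideal generated by the $4X_iY_i-Z_i^2$. The expected number of boxes that are not silent is $o(\Delta^{-2})$.

Then $R_n\ge\Delta/C$.

*Proof.* Write $\Pi_\pm$ for $E\exp\langle e^\pm\rangle$ truncated at degree $D$. Since $Q$ is homogeneous, (i) and (ii) give
$$\Pi_+-\Pi_-=\Delta Q(1+Q'), \tag{A.2}$$
where $Q'$ is a polynomial whose coefficients tend to zero uniformly.

With probability tending to one, no box contains more than $\lceil2/\epsilon\rceil$ points. Condition on such a design, and consider a box with $k$ points. Let $\varphi_e$ be the joint density of its $k$ pairs $(x,y)$. For small $e$, we have $\varphi_e\ge\varphi_0^{5/4}/C$, and the parameter derivatives of $\varphi_e$ through order $D+1$ are bounded by $C\varphi_0^{3/4}$. Taylor's formula gives
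$$E\varphi_{e^\pm}=\Pi_\pm(\partial)\varphi_e\big|_{e=0}+O(n^{-3})\varphi_0^{3/4}.$$
By (A.2) and $\int\varphi_0^{1/4}<\infty$, the chi-squared divergence between these two mixtures is $O(\Delta^2)$. In a silent box, $Q(\partial)\varphi_e$ vanishes identically by Lemma 1(c), so the divergence is $O(n^{-6})$.

Squared Hellinger distance is bounded by chi-squared divergence and is subadditive over independent boxes. At most $n$ boxes are occupied. By (iv), the total variation distance between the two mixture laws of the data tends to zero.

The same Taylor expansion, applied to $\Theta$, gives
$$E\theta(e^+)-E\theta(e^-)=\Delta\int Q_u(\partial)\Theta(\sigma_0)\,du+o(\Delta).$$
By (i), $\mathrm{var}\{\theta(e^\pm)\}\le n^{-1-\epsilon}=o(\Delta^2)$. An estimator whose maximal risk is a sufficiently small multiple of $\Delta$ would therefore distinguish the two mixtures with total error probability below $1/2$. This is a contradiction. □

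**Lemma 7.** Let $e_0,e_1$ and finitely many $e_J,e_J'$ be deterministic functions from $[0,1]$ to $\mathbb R^3$. Let
$$Q=\langle e_0\rangle\langle e_1\rangle\qquad\text{or}\qquad Q=\langle e_0\rangle\sum_J\langle e_J\rangle\langle e_J'\rangle.$$
There are random linear combinations $e^\pm$ of the functions appearing in $Q$, with coefficients bounded in terms of $D$ alone, such that
$$E\exp\langle e^+\rangle\equiv\exp(Q)\,E\exp\langle e^-\rangle$$
for all sets of points. When independent constructions are added, their polynomials $Q$ add.

*Proof.* Gauss–Hermite quadrature gives a bounded variable $\zeta$ whose first $D$ moments are those of $N$. Thus $E\exp(\zeta P)\equiv\exp(P^2/2)$ for every polynomial $P$ without constant term. In the first case, take $e^\pm=\zeta(e_0/2\pm e_1)$.

In the second case, let $r=1/\|\zeta\|_\infty$. With independent copies of $\zeta$, take
$$e^\pm=\frac{\zeta_0e_0}{2r}+\sum_J\Big\{\zeta_J(e_J\pm r\zeta_0e_J')+\zeta_J'(1-r^2\zeta_0^2)^{1/2}e_J'\Big\}.$$
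Integrating first over the $\zeta_J,\zeta_J'$ and then over $\zeta_0$ yields
$$\log E\exp\langle e^\pm\rangle\equiv\frac12\sum_J\big(\langle e_J\rangle^2+\langle e_J'\rangle^2\big)+\frac12\Big(\frac{\langle e_0\rangle}{2r}\pm r\sum_J\langle e_J\rangle\langle e_J'\rangle\Big)^2.$$
The difference between the two signs is $Q$. The last assertion follows from independence. □

### Appendix B: Proofs of Theorems 1–4

**Proof of Theorem 1.** By Lemma 1(a), $E\{(x^2-v)\log|y|\mid u\}=v\rho^2(u)$. Take expectations and use $v=E(x^2)$. □

In the next two proofs, the sample is split into three equal parts.

- The first gives the empirical frequencies $\widehat\pi_I$.
- The second supplies $(K+1)m$ observations per block, where $m=\lfloor nH/\{6M(K+1)\}\rfloor$.
- The third supplies the Poisson sample of Lemma 5.

By Chernoff's bound, the required observations are available except with probability $O(1/n)$. We truncate all estimators to $[0,1]$ and set them to zero if observations are missing. At a cost of $O(1/n)$ in risk, we may thus argue as if the required independent observations were always available.

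**Proof of Theorem 3.** There are four steps.

*Step 1. Upper bound.* There is nothing to prove if $\nu=0$. Otherwise fix $0<\epsilon<t<\nu$, and choose dyadic lengths
$$h\asymp n^{-2+2t},\qquad \ell\asymp n^{-2t+2\epsilon}.$$
Then $H^2\le h\le H\le\ell$. Let $h_0=H$ and $h_2=h$, and let $h_3$ be the largest dyadic length not exceeding $(hH)^{1/2}$.

Consider a statistic that needs $k$ observations from a cell of length $h_k$, with $k=2$ for (2.3). Divide $[0,1]$ into intervals $A$ of length $\ell$. The expected number of full cells in $A$ is at least
$$C^{-1}(\ell/h_k)\min(1,nh_k)^k\ge n^\epsilon/C.$$
This holds because $\ell/H\ge n^\epsilon/C$, $\ell n^2h\asymp n^{2\epsilon}$ and $\ell n^3h_3^2\asymp n^{3\epsilon}$. Hence every $A$ contains a full cell, except with probability $O(1/n)$. Conditioning on this event preserves independence between the intervals.

Choose a full cell uniformly in each $A$. Compute $\widetilde\Gamma_A$ from its first $k$ observations and the observations supplied for its block. By Lemmas 4 and 5, $\sum_A\widehat\pi_A\widetilde\Gamma_A$ has mean within $O(\ell)$ of the $\pi_J$-weighted sum of the targets at $\eta_B$. Conditioning on the frequencies shows that its variance is at most
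$$CE\sum_A\widehat\pi_A^2+C/n=O(\ell).$$
Both $\ell^{1/2}$ and $H^{2\alpha}$ are $O(n^{-t+\epsilon})$, the latter because $2\alpha\ge t$.

The three exponents satisfy
$$\nu_1=2c(2-2\nu_1),\quad\nu_2=(a+b)(2-2\nu_2),\quad\nu_3=b+(a+c)(2-2\nu_3). \tag{B.1}$$
If $t\le\nu_1$, add the three estimators based on signs. Then $h^{2c}=O(n^{-t})$, and Lemma 3 applies. Otherwise $t<\min(\nu_2,\nu_3)$, and we use the variance statistic. Then $h^{a+b}+H^bh^{a+c}=O(n^{-t+\epsilon})$, and Lemma 2 applies. In either case $R_n=O(n^{-t+\epsilon})$. Let $t\uparrow\nu$ and $\epsilon\downarrow0$.

*Step 2. Lower bounds from one scale.* Comparing the constant correlations $1/4$ and $1/4+n^{-1/2}$ by Le Cam's two-point method gives $R_n\ge n^{-1/2}/C$.

Suppose next that $\nu_0=\max(\nu_1,\nu_2)<1/2$. Fix a large integer $L$, and put
$$T=1-2\nu_0,\qquad\epsilon=T/(2L),\qquad\Delta=n^{-\nu_0-2/L},\qquad\gamma_0=0.$$
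Use boxes $I$ of length $h\asymp n^{-1-T}$, and let $\chi_I$ be the tent function of height one on $I$. For a scalar function $\phi$, write $X(\phi)=\sum_i\phi(u_i)X_i$, and define $Y(\phi)$ and $Z(\phi)$ likewise. Take
$$Q=\sum_I\{4X(\chi_I)Y(\chi_I)-Z(\chi_I)^2\}.$$

By (B.1), $\Delta\le Cn^{-2/L}\min(h^{a+b},h^{2c})$. Lemma 7 therefore realizes $\Delta Q$ with multiples of the tents, of amplitudes $O(n^{-1/L}h^a)$ in $v$, $O(n^{-1/L}h^b)$ in $w$, and $O(n^{-1/L}h^c)$ in $\gamma$.

A function bounded by $\delta$ with Lipschitz constant $\delta/h$ has Hölder constant $O(\delta h^{-t})$ at exponent $t$. This verifies (C3) for $v$ and $w$. Since $\gamma_0=0$, the function $\rho=\gamma/(vw)^{1/2}$ obeys the same amplitude and Lipschitz bounds as $\gamma$, up to a constant. Thus condition (i) of Lemma 6 holds, and (ii) holds by construction.

By (A.1), the integral in (iii) equals $-2/3$. A box with at most one point is silent, and the expected number of other boxes is at most $n^2h\asymp n^{2\nu_0}=o(\Delta^{-2})$. Lemma 6 applies. Since $L$ is arbitrary,
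$$R_n\ge n^{-\nu_0-o(1)}. \tag{B.2}$$

This proves the lower bound unless $\nu_3<\min(\nu_2,1/2)$. In that case $\nu\ge\nu_3$, so it suffices to show that $R_n\ge n^{-\nu_3-o(1)}$.

*Step 3. A polynomial on many scales.* Fix a large integer $L$, and now put
$$T=1-2\nu_3,\qquad\epsilon=T/(2L),\qquad\Delta=n^{-\nu_3-4/L},\qquad\gamma_0=1/4.$$
By (B.1), $\nu_3<\nu_2$ implies $c(1+T)<bT$. In particular, $c\le b\le a$.

We construct intervals at levels $k=1,\dots,L$, of lengths $h_k\asymp n^{-1-kT/L}$. The intervals of level one partition $[0,1]$ and are the boxes. For $k<L$, the middle half of each interval of level $k$ is partitioned into intervals of level $k+1$. For each interval $I$, let $\phi_I$ be the trapezoid that equals one on its middle half and vanishes outside $I$.

For an interval $F$ of level $L$, let $F_k$ be its ancestor at level $k$, with $F_L=F$. Let $\chi_F$ be the tent of height one on the middle half of $F$. The function $\chi=\sum_F\chi_F$ has integral $2^{-L-1}$.

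With $k,k'$ ranging over $\{1,\dots,L\}$, define the symmetric kernel
$$\Omega_F(u,u')=\sum_{k+k'=L+1}\phi_{F_k}(u)\phi_{F_{k'}}(u')-\sum_{k+k'=L}\phi_{F_k}(u)\phi_{F_{k'}}(u')$$
and the polynomial
$$Q=\sum_F\sum_{l,i,j}\chi_F(u_l)\,\Omega_F(u_i,u_j)\,Z_l(4X_iY_j-Z_iZ_j). \tag{B.3}$$
Its coefficients are bounded, because each point belongs to at most one $F$. If $\chi_F(u)\ne0$, then $\phi_{F_k}(u)=1$ for every $k$, and the two sums telescope:
$$\Omega_F(u,u')=\phi_F(u'). \tag{B.4}$$
In particular, $Q_u=\chi(u)Z_1(4X_1Y_1-Z_1^2)$. By (A.1), the integral in Lemma 6(iii) is $8\gamma_0\int\chi=2^{-L}$.

We next check (iv). The terms of (B.3) with $i=j$ lie in the required ideal. A term with $i\ne j$ can be nonzero in only two ways.

- If $l\in\{i,j\}$, then (B.4) forces two sample points to lie in the same $F$.
- If $l,i,j$ are distinct, then $u_l\in F$, $u_i\in F_k$ and $u_j\in F_{k'}$ for some $F$ and some $k+k'\in\{L,L+1\}$.

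The expected number of such pairs and triples is at most
$$n^2h_L+n^3\sum_{k+k'\in\{L,L+1\}}h_kh_{k'}=O(n^{1-T})=O(n^{2\nu_3})=o(\Delta^{-2}).$$

*Step 4. Realizing the polynomial within (C3).* Expand (B.3) over the pairs $(k,k')$. For $k\le k'$, the part involving $X$ and $Y$ is
$$\pm4\sum_{I\text{ of level }k}X(\phi_I)\sum_{\substack{J\subset I\\J\text{ of level }k'}}Y(\phi_J)\,Z(\chi1_J).$$
For $k>k'$, the same expression holds with the roles of $(X,k)$ and $(Y,k')$ exchanged. The parts involving only $Z$ have the same form. Each summand in $I$ is thus of the second type in Lemma 7, and involves a single box.

By (B.1) and $b\le a$,
$$h_k^ah_{k'}^bh_L^c\ge C^{-1}n^{-a-b-aT(L+1)/L-c(1+T)}\ge C^{-1}n^{-\nu_3-1/L}.$$
We may therefore write $\Delta$ as a product of three amplitudes, of sizes
$$O(n^{-1/L}h_k^a),\qquad O(n^{-1/L}h_{k'}^b),\qquad O(n^{-1/L}h_L^c).$$
Assign these to the trapezoids of level $k$, the trapezoids of level $k'$, and the functions $\chi1_J$, respectively. Apply Lemma 7 independently to all summands, and add the results. This gives Lemma 6(ii) and independence between boxes.

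There are only $O(L)$ families of summands, and within a family the functions of each type have disjoint supports. Hence $v$, $w$ and $\gamma$ are within $O(n^{-1/L})$ of their base values, and their Hölder constants at exponents $a$, $b$ and $c$ are $O(n^{-1/L})$. For trapezoids placed in $\gamma$, we use $c\le b\le a$ here. The same inequality shows that $\rho=\gamma/(vw)^{1/2}$ belongs to $\mathcal H^c$.

All conditions of Lemma 6 hold, so $R_n\ge n^{-\nu_3-4/L}/C$. Since $L$ is arbitrary, the proof is complete. □

**Proof of Theorem 2.** There are two steps.

*Step 1. The case $s>1/4$.* Choose $\epsilon$ with $2s(1-\epsilon)>1/2$, and let all cells be the blocks themselves. If $c\ge(a+b)/2$, use $\Gamma_0$ in each block, noting that the targets for $k=2,3$ now vanish. Otherwise, average (2.3) over $\lfloor m/2\rfloor$ disjoint pairs in each block.

By Lemmas 2–4, $\sum_B\widehat\pi_B\widetilde\Gamma_B$ has bias $O(H^{2s}+1/n)=o(n^{-1/2})$. Its variance is at most
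$$\frac Cm E\sum_B\widehat\pi_B^2+\frac Cn=O\Big(\frac Hm+\frac1n\Big)=O\Big(\frac1n\Big).$$
The matching lower bound was given in Step 2 of the preceding proof, which did not use the assumption on $\alpha$.

*Step 2. The case $s<1/4$.* If $s=\max\{c,(a+b)/2\}$, the claim is (B.2). It remains to treat $s=\alpha$. We hide a change of variance in a random mean, as in Wang et al. (2008) and Shen et al. (2020). As in Aronow and Lopatto (2026), we use bumps whose squares sum to one.

Let $h=n^{-2/(1+4\alpha)}$, $\Delta=h^{2\alpha}/\log^2n$ and $\phi(t)=\cos(\pi t/2)I(|t|\le1)$. Take independent variables $u$ uniform, $y$ standard normal and $e$ centered normal, and set $x=y/4+\mu(u)+e$.

Under the first hypothesis, $\mu=0$ and $\mathrm{var}(e)=1+\Delta$. Under the second, $\mathrm{var}(e)=1$ and
$$\mu(u)=\Delta^{1/2}\sum_lN_l\,\phi(u/h-l),$$
with independent standard normal $N_l$. In each case $v,w,\rho$ are constant, and the two values of $\theta$ differ by at least $\Delta/C$. With probability tending to one, all relevant $|N_l|$ are at most $3(\log n)^{1/2}$, and then (C2) and (C3) hold.

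Given all $(u_i,y_i)$, the vector $(x_i-y_i/4)$ is centered normal, with covariance $(1+\Delta)I_n$ or $I_n+\Delta G$. Here $G$ is a Gram matrix with unit diagonal, and $G_{ij}=0$ when $|u_i-u_j|\ge2h$. The eigenvalues $t_i$ of $\Delta(G-I_n)/(1+\Delta)$ are at least $-1/2$. The Kullback–Leibler divergence of the second mixture from the first is therefore
$$\frac12E\sum_i\{t_i-\log(1+t_i)\}\le\Delta^2E\sum_{i\ne j}G_{ij}^2\le4\Delta^2n^2h\to0.$$
Le Cam's method gives $R_n\ge\Delta/C$, as required. □

**Proof of Theorem 4.** There are two steps.

*Step 1. Part (i).* Theorem 2 provides, for every sample size $l$, an estimator with risk at most $C_1l^{-1/2}$. Split the data into $q=\lfloor\xi'n^{1-2\kappa}\rfloor$ groups of size $\lfloor n/q\rfloor$, where $\xi'=\min\{1,c_0^2/(32C_1^2)\}$. Let $\widetilde\theta_j$ be a median of the group estimates.

By Markov's inequality, each group estimate errs by more than $c_0n^{-\kappa}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-q/8}$. A union bound gives the stated inequality.

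Outside the exceptional event, (2.7) gives $\mathcal M_*\subset\widehat{\mathcal M}\subset\{j:\theta_j\ge c_0n^{-\kappa}\}$. Condition on $u$, standardize $\mathbf x$ and $y$, and let $\mathbf r=(\rho_j(u))_{j\le p}$. Then
$$\|\mathbf r\|^2=\mathrm{cov}(\mathbf r^T\mathbf x,y|u)\le\lambda(u)^{1/2}\|\mathbf r\|.$$
Hence $\sum_j\theta_j\le E\lambda(u)$, which bounds the size of $\widehat{\mathcal M}$.

*Step 2. Part (ii).* Let $u$ be uniform, and let $\mathbf x\sim N(0,I_p)$ and $N$ be independent of it and of each other. Put
$$y=\rho(u)x_j+\{1-\rho^2(u)\}^{1/2}N.$$
Let $\rho$ be a sum of tents on $n$ equal intervals, with independent random signs and height $\delta=3c_0^{1/2}n^{-\kappa/2}$. Then $\mathcal M_*=\{j\}$ and $\theta_j=3c_0n^{-\kappa}$. Conditions (C1)–(C3) hold because $c<\kappa/2$.

Let $P_j$ be the resulting mixture law of the data, and let $P_0$ be the law with $\rho=0$. Relative to an independent standard normal pair, the likelihood ratios for correlations $\rho$ and $\rho'$ have inner product $(1-\rho\rho')^{-1}$. With $\rho'$ an independent copy of $\rho$, it follows that
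$$E_0\Big(\frac{dP_j}{dP_0}\Big)^2=E\Big\{\int\frac{du}{1-\rho\rho'}\Big\}^n\le E\exp\Big(n\int\rho\rho'\,du+2n\delta^4\Big)\le e^{3n\delta^4}.$$
The last inequality holds because $n\int\rho\rho'$ is $\delta^2/3$ times a sum of $n$ independent signs. Since $\sum_jP_0(j\in\widehat{\mathcal M})\le d$, the Cauchy–Schwarz inequality gives
$$\frac1p\sum_{j=1}^pP_j(j\in\widehat{\mathcal M})\le\Big(\frac dp\,e^{3n\delta^4}\Big)^{1/2}\to0.$$
Some $j$ and some choice of signs give a probability no larger than this average. □
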